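# Strong Learning of All Substitutable Context-Free Languages in Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong learner sees only strings, and must converge to a grammar whose parse trees depend on the language alone. Clark (2013) gave such a learner for the substitutable languages that have finitely many prime congruence classes. Its data requirement is polynomial in its own canonical grammar, which can be exponentially larger than necessary. We remove both limitations. For every substitutable context-free language we define a canonical grammar whose nonterminals generate whole congruence classes, and we give a polynomial time algorithm that identifies it from positive data. The canonical grammar and the characteristic set are polynomial in the size and thickness of *any* grammar for the language. The same holds for the $k,l$-substitutable languages and, with typed grammars as the measure, for substitutability relative to any finite monoid. The proof replaces prime factorisation by Menger's theorem.

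## 1 Introduction

We give an algorithm that learns a canonical context-free grammar from strings, for every substitutable context-free language. It runs in polynomial time. Once the input includes a certain set of polynomial size, its output is the canonical grammar, whatever other sentences the input contains and in whatever order they arrive.

This closes a gap left by Clark (2013). All substitutable context-free languages can be learned weakly, that is, up to equality of the generated strings (Clark and Eyraud, 2007). Clark's strong learner uses one nonterminal for each *prime* congruence class, meaning a class that is not the concatenation of two classes. It therefore applies only when there are finitely many primes.

### 1.1 Earlier strong learners

Clark (2015) defines further canonical grammars using the syntactic concept lattice. Coste and Nicolas (2019) identify local substitutable languages represented by grammars in a reduced normal form, with data polynomial in the size and thickness of that representation. In a probabilistic model, Clark and Fijalkow (2020) give consistent estimators for a class of anchored grammars.

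The closest work is that of Kuriyama (2026), who extends the theory of primes to substitutability relative to a finite monoid. Under a unique division condition he obtains a strong learner with polynomial update time, and on a subclass its data are polynomial in the canonical grammar. Under a regularity condition on the productions he obtains convergence in the limit. These results again rest on a finite set of primes. We work with the same notion of substitutability and need none of these additional conditions.

### 1.2 Measuring the data

If efficiency is ignored, a weak learner is easily made strong: search for the first grammar in an enumeration that agrees with the weak hypothesis on longer and longer strings. Much of the content of a strong learning result thus lies in its bounds. A bound in terms of the canonical grammar is only as good as that grammar is small. Section 8 gives languages with grammars of size and thickness $O(k)$ and at least $2^k$ primes. We therefore measure the learner against every grammar for the target language.

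Section 4 recalls the weak learner. Section 5 shows how to select, from the language alone, polynomially many congruence classes that suffice as nonterminals. Section 6 turns the selection into a learner, and Section 7 proves the main theorem. Two technical lemmas are proved in the appendix.

Two ideas have clear antecedents. Adding all the classes visible in a counterexample, so as to gain at least one nonterminal of the target, is the progress argument of the query learner of Clark (2010). The connection between context-freeness and small separators in graphs goes back to Muller and Schupp (1985).

## 2 Notation

Let $\Sigma$ be a finite ordered alphabet and $\lambda$ the empty string. Strings are ordered first by length and then lexicographically. For a set $D$ of strings, $\mathrm{Sub}(D)$ is the set of their nonempty substrings, and $\|D\|=\sum_{w\in D}|w|$. The members of a language $L$ are its *sentences*. A *context* of $u$ is a pair $(l,r)$ with $lur\in L$, and its length is $|lr|$. The *distribution* of $u$ is the set of its contexts.

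**Definition 1.** A *typing* is a morphism $h$ from $\Sigma^*$ to a finite monoid that sends only $\lambda$ to the identity. We call $h(u)$ the type of $u$, and write $d\ge2$ for the size of the monoid. A language is *$h$-substitutable* if any two nonempty strings that have the same type and a common context have the same distribution. Let $\mathcal L_h$ be the set of nonempty $h$-substitutable context-free languages contained in $\Sigma^+$.

This notion is due to Kuriyama (2014); see also Yoshinaka (2015). The *trivial typing* gives all nonempty strings one type, and yields ordinary substitutability. The $k,l$-substitutable languages of Yoshinaka (2008) arise when each string shorter than $\max(1,k+l)$ has a type of its own, and all other strings are typed by their first $k$ and last $l$ letters (Kuriyama, 2014, Proposition 3.3).

Fix $h$ and $L\in\mathcal L_h$. Having the same type and the same distribution is a congruence on $\Sigma^*$. By a *class* we always mean the congruence class $[u]$ of some $u\in\mathrm{Sub}(L)$, so no class contains $\lambda$. Juxtaposition denotes concatenation of sets. If a product such as $xZy$ meets $\mathrm{Sub}(L)$, it lies within one class, written $[xZy]$.

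We write $\omega(X)$ for the least string in a class $X$, and $\rho(X)$ for the length of a shortest sentence with a substring in $X$. The strings $\omega(X)$, together with $\lambda$, are called *normal*. Every substring of a normal string is normal, since the order is compatible with concatenation.

**Lemma 1.** *For any class $Y$ and strings $x,y$, fewer than $d$ classes $Z$ satisfy $xZy\subseteq Y$. The language $L$ is a union of fewer than $d$ classes.*

*Proof.* If $(l,r)$ is a context of $Y$, all such $Z$ have the context $(lx,yr)$. So they have distinct types, none of which is the identity. For the second claim use the context $(\lambda,\lambda)$. □

### 2.1 Context free grammars

Grammars have a set of start symbols and no empty right hand sides. We write $\mathcal L(G)$ for the language of $G$, and call the strings derived from a nonterminal its *yields*. A grammar is *trim* if each nonterminal occurs in a parse tree of a sentence. Its size $\|G\|$ is the number of nonterminals plus the total length of the right hand sides. Its *thickness* $\tau(G)$ is the maximum, over the nonterminals, of the length of a shortest yield.

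A grammar is *typed* if all the yields of each nonterminal have one type. For the trivial typing every grammar is typed. In general a grammar can be made typed by splitting its nonterminals according to type. In a trim typed grammar for $L$, the yields of a nonterminal share a context and a type, so they lie in one class.

It is convenient to combine size and thickness in one parameter.

**Definition 2.** An *$n$-grammar* is a grammar in Chomsky normal form with at most $n$ nonterminals, each of which occurs in a parse tree of a sentence of length at most $n$. Let $n(L)$ be the least $n$ for which $L$ has a typed $n$-grammar.

**Lemma 2.** *Every trim grammar $G$ has an equivalent $n$-grammar with $n\le2\|G\|^2\tau(G)$, which is typed if $G$ is.*

*Proof.* Introduce nonterminals for the letters, binarise, remove unary productions and trim. This preserves being typed. The result has $v\le2\|G\|$ nonterminals and thickness $\tau\le\|G\|\tau(G)$. Each nonterminal is reached from a start symbol in fewer than $v$ steps. Completing such a derivation with shortest yields gives a sentence of length at most $v\tau$. □

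**Lemma 3.** *Suppose that a nonterminal of a typed $n$-grammar, for any language, yields $lzr$ with $z\ne\lambda$. Then it yields some $lz'r$ with $h(z')=h(z)$ and $|z'|\le dn^2(|lr|+2)$. Consequently, if $n\ge n(L)$ and a class $X$ has a context of length $c$, then*
$$|\omega(X)|\le dn^2(c+2).$$

The proof is in the appendix.

## 3 Learning models

A *presentation* of $L$ is an infinite sequence whose set of elements is $L$. Our learner is *set-driven*: after each example it is applied to the set of examples seen so far. It knows $h$, given by a multiplication table and the types of the letters.

Clark (2013) strengthens the model of Gold (1967) as follows. A learner *SGOLD-learns* a set of grammars if, for each grammar $G$ in the set and each presentation of $\mathcal L(G)$, its output is eventually constant and isomorphic to $G$. Such a set contains at most one grammar per language, up to isomorphism. A strong learning result must therefore supply a canonical grammar as well as an algorithm.

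A finite set $C\subseteq\mathcal L(G)$ is *characteristic* for $G$ if the learner outputs $G$ on every finite $D$ with $C\subseteq D\subseteq\mathcal L(G)$ (compare de la Higuera, 1997). As is usual for context-free grammars, we allow bounds on $\|C\|$ to involve thickness (Eyraud et al., 2016). The singleton languages $\{a^{2^k}\}$ show that this is necessary.

## 4 Weak learning of substitutable languages

We use the construction of Clark and Eyraud (2007), in the typed form of Yoshinaka (2008) and Kuriyama (2014).

Let $D\subseteq\Sigma^+$ be finite and nonempty. Take the least equivalence on $\mathrm{Sub}(D)$ that relates $u$ and $v$ whenever $h(u)=h(v)$ and $lur,lvr\in D$ for some $l,r$. Write $[[u]]$ for the block of $u$. The grammar $\hat G(D)$ has these blocks as nonterminals, and the blocks of members of $D$ as start symbols. Its productions are $[[uv]]\to[[u]][[v]]$ for $u,v,uv\in\mathrm{Sub}(D)$, and $[[a]]\to a$ for letters $a\in\mathrm{Sub}(D)$.

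This is a typed $m$-grammar for $m=|\mathrm{Sub}(D)|$. Indeed, each nonterminal is used in parsing a member of $D$, and no member of $D$ is longer than $m$.

**Lemma 4.** *Let $G$ be a typed $n$-grammar for $L$, and let $\sigma$ be the number of letters occurring in $L$. There is a set $\chi(G)\subseteq L$ with $\|\chi(G)\|\le3n(n+n^3+n\sigma)$ such that $\hat G(D)$ generates $L$ whenever $\chi(G)\subseteq D\subseteq L$.*

*Proof.* If $D\subseteq L$, each block lies within a class. By induction on derivations, all yields of $[[u]]$ lie in $[u]$. Hence $\mathcal L(\hat G(D))\subseteq L$.

For each nonterminal $A$ of $G$, choose a shortest yield $w_A$, and a shortest pair $(l_A,r_A)$ such that a start symbol derives $l_AAr_A$. Let $\chi(G)$ contain $l_Aw_Ar_A$ for each $A$, the string $l_Aw_Bw_Cr_A$ for each production $A\to BC$, and $l_Aar_A$ for each $A\to a$. These strings have length at most $3n$. If they belong to $D$, the map $A\mapsto[[w_A]]$ preserves productions and start symbols. Hence $L\subseteq\mathcal L(\hat G(D))$. □

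The grammar $\hat G(D)$ depends on $D$ even when its language is correct. We need a choice of nonterminals that depends only on $L$.

## 5 The syntactic structure of substitutable languages

In place of a condition on individual classes, such as primality, we use a condition on sets of classes.

**Definition 3.** For a finite set $F$ of classes and $Z\in F$, let
$$J_F(Z)=\{P\in F\mid\text{every class }R\text{ with }PR\subseteq Z\text{ belongs to }F\}.$$
The set $F$ is *closed* if it contains all the classes included in $L$ and, for each $Z\in F$, every $z\in Z$ of length at least 2 has a nonempty proper prefix whose class is in $J_F(Z)$.

For closed $F$, form the grammar with nonterminals $F$, all productions $Z\to PR$ with $PR\subseteq Z$, and all productions $Z\to a$ with $a\in Z\cap\Sigma$. Its start symbols are the classes included in $L$. Let $G(F)$ be this grammar with unreachable nonterminals removed, and with each nonterminal $Z$ named by $\omega(Z)$.

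**Lemma 5.** *If $F$ is closed, each nonterminal of $G(F)$ generates exactly its class, and $G(F)$ generates $L$.*

*Proof.* Every yield of $Z$ lies in $Z$, by induction on derivations. Conversely, a string in $Z$ is either a letter, or is $z_1z_2$ with $[z_1],[z_2]\in F$. In the second case $Z\to[z_1][z_2]$ is a production, and we use induction on length. □

We have not yet shown that a closed set exists. Our construction of one has a parameter $n$, which is a guess at $n(L)$. Throughout we put
$$t=2d^2n^2,\qquad s=dt,\qquad N=4d^3n^7.$$
A class $P$ is *short for* a class $Y$ if $PR\subseteq Y$ for at least one class $R$, and the normal strings of $P$ and of all such $R$ have length at most $N$.

The basic structural fact is that all the strings in a class can be divided into constituents at just a few places.

**Lemma 6.** *Let $G$ be a typed $n$-grammar for $L$, and let $V$ be the set of classes containing the yields of its nonterminals. Let $\rho(Y)\le n$. There is a set $T$ of at most $t$ pairs of classes such that:*

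1. *every $u\in Y$ with $|u|\ge2$ factorises as $u_1\cdots u_k$ with $k\ge2$, where each $[u_i]$ is in $V$ and $([u_1\cdots u_i],[u_{i+1}\cdots u_k])\in T$ for $0<i<k$;*
2. *the first component of every pair in $T$ is short for $Y$.*

*Proof.* Fix a context $(l,r)$ of $Y$ of length less than $n$. Let $T$ consist of the pairs $(P,R)$ with $PR\subseteq Y$ such that, for some $A\in V$, either $l'P\subseteq A$ for a suffix $l'$ of $l$, or $Rr'\subseteq A$ for a prefix $r'$ of $r$. There are at most $|lr|+2\le2n$ choices of $l'$ or $r'$, and at most $n$ choices of $A$. Two applications of Lemma 1 give $|T|\le2n^2d^2=t$.

For (1), take a parse tree of $lur$. Consider the nonterminal nodes whose spans are properly contained in the displayed occurrence of $u$. The maximal such spans divide $u$ as $u_1\cdots u_k$, with $k\ge2$ and $[u_i]\in V$.

The boundary after $u_i$, for $i<k$, separates the two children of some node. By maximality, the span of that node is not properly contained in $u$. So it reaches or passes one end of $u$. If it is the left end, the left child yields $l'u_1\cdots u_i$ for a suffix $l'$ of $l$. If it is the right end, the right child yields $u_{i+1}\cdots u_kr'$ for a prefix $r'$ of $r$. In either case the required pair is in $T$.

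For (2), each $A\in V$ has a context of length less than $n$. So one component of each $(P,R)\in T$ has a context of length at most $2n-2$. By Lemma 3 its normal string has length at most $2dn^3$. If that component is $R$, we apply Lemma 3 again to the context $(l,\omega(R)r)$ of $P$. In both cases
$$|\omega(P)|\le dn^2(2dn^3+n+1)\le3d^2n^5.$$
Any $R'$ with $PR'\subseteq Y$ has the context $(l\omega(P),r)$, so
$$|\omega(R')|\le dn^2(3d^2n^5+n+1)\le N.\qquad\square$$

The sets $V$ and $T$ depend on $G$, so we can use them only in the analysis. The construction maintains its own set $K$ of classes. For each $Y\in K$, it looks for a few places that split the substrings of members of $Y$, ignoring substrings that already lie within a smaller piece whose class is in $K$. We shall see that if it cannot find such places, it can produce a short list containing a member of $V\setminus K$. The bound on the length of this list does not involve $|K|$, and this is what keeps the construction polynomial.

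### 5.1 Cuts

Fix a class $Y$. A *left end* of $Y$ is a normal string of length at most $N$ that is a proper prefix of a member of $Y$. *Right ends* are defined symmetrically. We treat the two kinds as disjoint, and order the left ends before the right ends. Classes are ordered by their normal strings.

Let $\Pi$ be a set of left ends and $\Pi'$ a set of right ends, both containing $\lambda$.

**Definition 4.** A *frame* is a triple $f=(p,X,p')$, where $p\in\Pi$, $p'\in\Pi'$ and $X$ is a class with $pXp'\subseteq Y$. It is *open* with respect to $K$ if there are no factorisations $p=xp_1$ and $p'=p_1'y$ with $xy\neq\lambda$ and $[p_1Xp_1']\in K$.

We associate two finite sets with $f$.

- $W_f$ contains the left ends whose longest prefix in $\Pi$ is $p$, and the right ends whose longest suffix in $\Pi'$ is $p'$.
- $U_f$ contains the classes $M$ such that $pM$ is included in a class that is short for $Y$. It is finite by Lemma 1.

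Let $q=pa$ and $q'=bp'$ be a left and a right end in $W_f$, where $a,b$ are strings. A *filler* between them is a string $z$ with $|z|\ge2$ and $azb\in X$. Its *trace* is
$$\{[az_1]\mid z_1\text{ is a nonempty proper prefix of }z\}.$$
A *cut* for $W\subseteq W_f$ is a set of classes that meets the trace of every filler between ends in $W$. For $U\subseteq U_f$, we write $\mathrm{Sep}(W,U)$ if $U$ contains a cut for $W$ with at most $s$ elements. This property is preserved by shrinking $W$ and by enlarging $U$.

We use Menger's theorem (Menger, 1927) in its directed form. Take a finite directed graph with a source, a different sink, and no arc from the source to the sink. Then the least number of other vertices that meet all source-to-sink paths equals the greatest number of internally disjoint such paths.

**Lemma 7.** *If $\mathrm{Sep}(W,U)$ fails, then $\mathrm{Sep}(W',U)$ fails for some $W'\subseteq W$ with $|W'|\le2s+2$.*

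*Proof.* Call a nonempty string $v$ *clear after* $x$ if $[xv_1]\notin U$ for every nonempty proper prefix $v_1$ of $v$. Define a graph on $W\cup U$. For ends $q=pa$ and $q'=bp'$, and classes $M,M'\in U$, it has the following arcs:

- $q\to q'$ if some filler between them is clear after $a$;
- $q\to M$ if $av\in M$ for some $v$ clear after $a$;
- $M\to M'$ if $\omega(M)v\in M'$ for some $v$ clear after $\omega(M)$;
- $M\to q'$ if $\omega(M)vb\in X$ for some $v$ clear after $\omega(M)$.

Splitting a filler at all the interior positions where $[az_1]\in U$ gives a walk from $q$ to $q'$. Conversely, concatenating strings that witness the arcs of such a walk gives a filler. In both directions, the inner vertices of the walk are exactly the members of the trace that lie in $U$. Thus a subset of $U$ is a cut for $W$ exactly when it meets every path from a left end to a right end.

If there is an arc $q\to q'$, take $W'=\{q,q'\}$. Otherwise merge the left ends into a source and the right ends into a sink. Menger's theorem gives $s+1$ internally disjoint paths. Let $W'$ consist of their endpoints in the original graph. □

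Next we need a canonical way to choose a cut, or a reason why there is none. Let $E$ be a finite ordered set. Consider a property of subsets of $E$ that holds of $E$ and is preserved by enlargement. To *prune* $E$, scan it from greatest to least, deleting each element whose deletion preserves the property. The result $C$ is minimal under inclusion among sets with the property. Following the scan shows that $C$ is the unique subset such that

$$C\text{ has the property, and for each }c\in C\text{ the set }C^c=\{e\in E\mid e<c\}\cup\{e\in C\mid e>c\}\text{ does not.}\tag{1}$$

**Definition 5.** The *outcome* $\mathrm{Out}(W,U)$ is one of two kinds.

- If $\mathrm{Sep}(W,U)$ holds, it is the result of pruning $U$ for the property $\mathrm{Sep}(W,\cdot)$. By minimality this is a cut for $W$ with at most $s$ elements.
- Otherwise it is the result of pruning $W$ for the property that $\mathrm{Sep}(\cdot,U)$ fails. We call this an *obstruction*. By minimality and Lemma 7 it has at most $2s+2$ elements.

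To *test* a frame $f$ is to take $\mathrm{Out}(W_f,U_f)$.

### 5.2 Choosing the classes

For now, the following two procedures are definitions in terms of $L$. We consider their computation in Section 6. Frames are ordered lexicographically.

**Algorithm 1** $\mathrm{Examine}(Y,K,n)$

1. Set $\Pi=\Pi'=\{\lambda\}$.
2. Repeat the following $2t+1$ times.
   - Test all the open frames.
   - If every outcome is a cut, *succeed*. Return the set $B_Y$ of all classes $[pM]$, where $M$ belongs to the cut of an open frame $(p,X,p')$.
   - Otherwise take the obstruction of the first frame that has one. Add all prefixes of its left ends to $\Pi$, and all suffixes of its right ends to $\Pi'$.
3. *Fail*. Return the classes $X$ with $\rho(X)\le n$ that occur in frames for the final $\Pi,\Pi'$.

**Lemma 8.** *Let $G$, $V$ and $Y$ be as in Lemma 6. If $\mathrm{Examine}(Y,K,n)$ fails, the set it returns contains a member of $V\setminus K$.*

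*Proof.* Take $T$ from Lemma 6. Consider one repetition, with chosen frame $f=(p,X,p')$ and obstruction $W$. Let $C$ be the set of classes $M$ such that $pM$ is included in the first component of a pair in $T$. Then $C\subseteq U_f$ by Lemma 6(2), and $|C|\le dt=s$ by Lemma 1. Since $W$ is an obstruction, $C$ is not a cut for it. So there are ends $q=pa$ and $q'=bp'$ in $W$, and a filler $z$ between them, whose trace misses $C$.

Apply Lemma 6(1) to $qzq'\in Y$. A boundary in the interior of $z$ would put a member of $C$ in the trace. Hence $z$ lies within one factor $u_i$. Write $qzq'=xu_iy$ accordingly, so that $x$ is a prefix of $q$, $y$ is a suffix of $q'$, and $xy\ne\lambda$.

Both $x$ and $y$ are normal. Therefore $x$ is $\lambda$ or the normal string of a first component in $T$, and $y$ is $\lambda$ or the normal string of a second component. At the end of the repetition, $x\in\Pi$ and $y\in\Pi'$.

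There are at most $t$ possible nonempty strings on each side. So in at least one of the $2t+1$ repetitions, $x\in\Pi$ and $y\in\Pi'$ held already at its start. In that repetition, the definition of $W_f$ gives $p=xp_1$ and $p'=p_1'y$ for some $p_1,p_1'$. Then
$$A=[u_i]=[p_1Xp_1']$$
belongs to $V$. It is not in $K$, because $f$ is open. Finally $(x,A,y)$ is a frame and $\rho(A)\le n$, so $A$ is returned. □

**Algorithm 2** $\mathrm{Build}(n)$

1. Let $K$ be the set of classes included in $L$.
2. Repeat the following $n$ times.
   - Run $\mathrm{Examine}(Y,K,n)$ for every $Y\in K$.
   - If all these calls succeed, go to step 4.
   - Otherwise add to $K$ the classes returned for the least $Y$ whose call failed.
3. *Fail* and stop.
4. Let $Q$ consist of $\lambda$ and all substrings of $\omega(P)$ and $\omega(R)$, for all $Y\in K$, $P\in B_Y$ and classes $R$ with $PR\subseteq Y$.
5. *Succeed*, and return
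$$F=\{Z\mid qZq'\subseteq Y\text{ for some }q,q'\in Q\text{ and }Y\in K\}.$$

**Proposition 1.** *$\mathrm{Build}(n)$ succeeds if $n\ge n(L)$.*

*Proof.* Take a typed $n$-grammar for $L$ and its set $V$. Each class included in $L$ contains a yield of a start symbol, so the initial $K$ is a nonempty subset of $V$. Every class that is ever in $K$ therefore has $\rho\le n$. By Lemma 8, each unsuccessful round adds a new member of $V$. This can happen at most $n-1$ times. □

**Proposition 2.** *If $\mathrm{Build}(n)$ succeeds, for any $n$, the set $F$ it returns is closed.*

*Proof.* The set $F$ is finite by Lemma 1, and includes $K$. The set $Q$ is closed under substrings. Its members are normal and have length at most $N$, since each $P\in B_Y$ is short for $Y$.

Let $z\in Z\in F$ with $|z|\ge2$. Choose $q,q'\in Q$ and $Y\in K$ such that $qZq'\subseteq Y$ and $|qq'|$ is least. Then $q$ and $q'$ are ends of $Y$.

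Take the sets $\Pi,\Pi'$ with which the last examination of $Y$ succeeded. Write $q=pa$ and $q'=bp'$, with $p\in\Pi$ and $p'\in\Pi'$ as long as possible. Then $f=(p,[aZb],p')$ is a frame, and $q,q'\in W_f$.

This frame is open. Otherwise Definition 4 would give a member of $K$ including $(p_1a)Z(bp_1')$. The strings $p_1a$ and $bp_1'$ are in $Q$ and have total length less than $|qq'|$, contrary to our choice.

So the test of $f$ gave a cut. As $z$ is a filler between $q$ and $q'$, we can write $z=z_1z_2$, with both parts nonempty and $[az_1]$ in that cut. Put $P=[qz_1]\in B_Y$ and $R=[z_2q']$. Then $PR\subseteq Y$, so $\omega(P)$ and $\omega(R)$ are in $Q$.

From $q[z_1]\omega(R)\subseteq Y$ we get $[z_1]\in F$. If $R'$ is any class with $[z_1]R'\subseteq Z$, then $\omega(P)R'q'\subseteq Y$, so $R'\in F$. Hence $[z_1]\in J_F(Z)$. □

**Lemma 9.** *In $\mathrm{Build}(n)$, the number of tests and the cardinalities of $\Pi,\Pi',K,B_Y,Q,F$ are bounded by a polynomial in $n$ and $d$.*

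*Proof.* The sets $\Pi$ and $\Pi'$ have at most $\pi=1+(2t+1)(2s+2)N$ elements each. By Lemma 1 there are at most $d\pi^2$ frames at any time. Hence
$$|K|\le d+nd\pi^2,\qquad|B_Y|\le sd\pi^2,\qquad|Q|\le1+|K|sd^2\pi^2N^2,\qquad|F|\le d|K||Q|^2.$$
There are at most $n|K|(2t+1)d\pi^2$ tests. □

### 5.3 Canonical grammars

**Definition 6.** Let $n_*$ be the least $n$ for which $\mathrm{Build}(n)$ succeeds. Prune the set it returns for the property of containing a closed set, and call the result $F_*$. The *canonical grammar* of $L$ is $G_*(L)=G(F_*)$. We write $\mathcal G_h=\{G_*(L)\mid L\in\mathcal L_h\}$.

By Propositions 1 and 2, $n_*\le n(L)$ and $F_*$ is a minimal closed set. By Lemma 5, $G_*(L)$ generates $L$, and each of its nonterminals generates a whole class. For a fixed ordered alphabet and typing, the definition refers only to $L$.

## 6 An algorithm for strong learning

Most steps of the construction can be carried out exactly from any grammar for $L$. We represent a class by one of its strings together with a context.

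**Lemma 10.** *Given a typed $m$-grammar for $L\in\mathcal L_h$, the following can be done in time polynomial in $m$, $d$ and the length of the input.*

1. *Decide whether a string belongs to a given class.*
2. *Given strings $x,y$ and a class $Y$, list the classes $Z$ with $xZy\subseteq Y$, with their normal strings. Likewise list the classes included in $L$.*
3. *Given a class $X$, find $\rho(X)$ and a shortest context of $X$.*
4. *Given strings $a,b$, a class $X$, a finite set $U$ of classes and $i\in\{1,2\}$, decide whether there is a string $z$ with $|z|\ge i$ and $azb\in X$, such that $[az_1]\notin U$ for every nonempty proper prefix $z_1$ of $z$.*

The proof is in the appendix.

The remaining difficulty is that $W_f$ and $U_f$ may be exponentially large. The learner uses only the parts that it has seen. An end is *visible* in $D$ if it belongs to $\mathrm{Sub}(D)\cup\{\lambda\}$, and a class is visible if it meets $\mathrm{Sub}(D)$. Let $W_f^D$ and $U_f^D$ be the visible parts of $W_f$ and $U_f$.

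**Algorithm 3** $\mathcal A_h(D)$

1. Construct $\hat G(D)$ and put $m=|\mathrm{Sub}(D)|$. Below, compute all classes with respect to $\mathcal L(\hat G(D))$, using Lemma 10.
2. For $n=1,\dots,m$, run $\mathrm{Build}(n)$ with each test replaced by $\mathrm{Out}(W_f^D,U_f^D)$. Stop at the first success, and let $F$ be the set returned.
3. If $F$ contains a closed set, prune it for this property and output the grammar of the resulting closed set.
4. If no run succeeds, or $F$ contains no closed set, output $\hat G(D)$.

On a small sample, $\mathcal L(\hat G(D))$ need not be $h$-substitutable, and then Lemma 10 does not apply. We therefore impose on steps 2 and 3 the polynomial time bound that Section 7.2 establishes for the substitutable case. If the bound is exceeded, or an operation is undefined, the learner outputs $\hat G(D)$.

## 7 Analysis

**Theorem 1.** *There is a polynomial $\varphi$ such that the following hold for every typing $h$ and every $L\in\mathcal L_h$.*

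1. *There is a finite set $\chi_*(L)\subseteq L$ such that $\mathcal A_h(D)=G_*(L)$ for all finite $D$ with $\chi_*(L)\subseteq D\subseteq L$. In particular, $\mathcal A_h$ SGOLD-learns $\mathcal G_h$.*
2. *On every input $D$, the learner runs in time at most $\varphi(\|D\|+d)$. Whenever $\hat G(D)$ generates $L$, so does $\mathcal A_h(D)$.*
3. *For every trim typed grammar $G$ for $L$,*
$$\|G_*(L)\|+\|\chi_*(L)\|\le\varphi(\|G\|+\tau(G)+d).$$

*For the trivial typing, the theorem covers all nonempty substitutable context-free languages in $\Sigma^+$, and (3) holds for every trim grammar for $L$.*

### 7.1 Strong convergence

The outcome of a test is fixed by a few ends and classes, and seeing more cannot change it.

**Lemma 11.** *For each frame $f$ there are $W_0\subseteq W_f$ and $U_0\subseteq U_f$, with $|W_0|+|U_0|\le2(s+1)^2$, such that*
$$\mathrm{Out}(W,U)=\mathrm{Out}(W_f,U_f)$$
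*whenever $W_0\subseteq W\subseteq W_f$ and $U_0\subseteq U\subseteq U_f$.*

*Proof.* Let $C=\mathrm{Out}(W_f,U_f)$, and define the sets $C^c$ as in (1).

Suppose $C$ is a cut. Put $U_0=C$. For each $c\in C$, $\mathrm{Sep}(W_f,C^c)$ fails, and by Lemma 7 at most $2s+2$ ends witness the failure. Let $W_0$ be the union of these sets of ends. For $W,U$ as in the statement, $\mathrm{Sep}(W,C)$ holds, and hence so does $\mathrm{Sep}(W,U)$. Also $\mathrm{Sep}(W,C^c\cap U)$ fails for each $c\in C$. By (1), pruning $U$ gives $C$. We have used at most $s+s(2s+2)$ elements.

Suppose $C$ is an obstruction. Put $W_0=C$. For each $c\in C$, the set $U_f$ contains a cut for $C^c$ with at most $s$ elements. Let $U_0$ be the union of these cuts. For $W,U$ as in the statement, $\mathrm{Sep}(C,U)$ fails, and hence so does $\mathrm{Sep}(W,U)$. Also $\mathrm{Sep}(C^c\cap W,U)$ holds for each $c\in C$. By (1), pruning $W$ gives $C$. We have used at most $(2s+2)(s+1)$ elements. □

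**Definition 7.** Fix a typed $n(L)$-grammar $G_0$ for $L$. For each test made in $\mathrm{Build}(1),\dots,\mathrm{Build}(n_*)$, take the sets $W_0,U_0$ of Lemma 11. For each nonempty end in $W_0$, and each string $\omega(M)$ with $M\in U_0$, choose a shortest sentence containing it. Let $\chi_*(L)$ consist of all these sentences together with $\chi(G_0)$.

*Proof of Theorem 1(1).* Let $\chi_*(L)\subseteq D\subseteq L$. By Lemma 4, $\hat G(D)$ is a typed $m$-grammar for $L$. Thus the operations of Lemma 10 are exact, the time limit is not reached, and $n_*\le n(L)\le m$.

Compare the learner's runs with $\mathrm{Build}(1),\dots,\mathrm{Build}(n_*)$. They can differ only at a test. If they agree up to some test, then its sets $W_0$ and $U_0$ are visible in $D$, so by Lemma 11 they agree on its outcome. By induction they agree throughout. The learner therefore obtains the same $F$, prunes it to $F_*$, and outputs $G_*(L)$.

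Every presentation eventually includes $\chi_*(L)$, so the output is eventually constant and equal to $G_*(L)$. □

### 7.2 Running time

*Proof of Theorem 1(2).* The grammar $\hat G(D)$ is constructed in polynomial time, and $m\le\|D\|^2$. Because of the time limit, it is enough to bound steps 2 and 3 when $\mathcal L(\hat G(D))$ is $h$-substitutable.

Lemma 9 also holds for the learner's runs, since its proof uses only the size bounds on outcomes. Each class in $K$ has $\rho\le m$, and we store it with a shortest context. Every other class that occurs has a context in $D$, or a context obtained from one of these stored contexts by adding a bounded number of strings of polynomial length. By Lemma 3 all representations have polynomial length.

Lemma 10(1–3) lets us list the frames, decide which are open, and compute $W_f^D$, $U_f^D$, $B_Y$, $Q$ and $F$. For explicit sets $W,U$, Lemma 10(4) gives the arcs of the graph in Lemma 7. A maximum flow computation then decides $\mathrm{Sep}(W,U)$. Pruning requires one such decision per element, so each test takes polynomial time.

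To decide whether a set $F$ contains a closed set, repeatedly delete any $Z$ that violates the prefix condition of Definition 3 with respect to the current set. Lemma 10(2) computes $J_F(Z)$. Lemma 10(4) detects a violation, with $a=b=\lambda$, $X=Z$, $U=J_F(Z)$ and $i=2$. Since $J_F(Z)$ grows with $F$, no member of a closed subset is ever deleted. So a closed subset exists exactly when all the classes included in the language are present at the end. Step 3 is therefore polynomial too.

Finally, suppose $\hat G(D)$ generates $L$. The output is either $\hat G(D)$ or the grammar of a closed set, so it generates $L$ by Lemma 5. □

### 7.3 Characteristic set

*Proof of Theorem 1(3).* By Lemma 2, $n_*\le n(L)\le2\|G\|^2\tau(G)$. At most $\|G\|$ letters occur in $L$. Lemma 9 bounds $|F_*|$ by a polynomial, and $G_*(L)$ has at most $|F_*|^3+\|G\|$ productions. This bounds $\|G_*(L)\|$.

Lemma 4 bounds $\|\chi(G_0)\|$. Lemmas 9 and 11 bound the number of other sentences in $\chi_*(L)$, so it remains to bound their lengths. Consider a test made while examining $Y$ in a run with $n\le n_*$. We have $\rho(Y)\le n(L)$.

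If $q$ is a left end of $Y$, then $qZ\subseteq Y$ for some class $Z$. This gives $Z$ a context of length at most $n(L)+N$ that contains $q$. By Lemma 3, inserting $\omega(Z)$ into that context gives a sentence of polynomial length. Right ends are symmetric.

If $M\in U_f$, then $pM\omega(R)\subseteq Y$ for some class $R$, with $|p|\le N$ and $|\omega(R)|\le N$. So $M$ has a context of length at most $n(L)+2N$, and Lemma 3 applies again. □

For $k,l$-substitutable languages, the grammar used as the measure need not be typed.

**Corollary 1.** *Fix $k$ and $l$. The canonical grammars of all nonempty $k,l$-substitutable context-free languages $L\subseteq\Sigma^+$ are SGOLD-learnable in polynomial time. Both $\|G_*(L)\|$ and $\|\chi_*(L)\|$ are polynomial in $|\Sigma|$, $\|G\|$ and $\tau(G)$, for every trim grammar $G$ for $L$.*

*Proof.* The typing described in Section 2 has $d$ polynomial in $|\Sigma|$. Convert $G$ to an $n$-grammar by Lemma 2. Splitting its nonterminals by type and trimming gives a typed grammar of polynomial size.

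Suppose a nonterminal of the $n$-grammar yields $xzy$, with $|x|=k$, $|y|=l$ and $z\neq\lambda$. By Lemma 3 for the trivial typing, it also yields some $xz'y$ with $1\le|z'|\le2n^2(k+l+2)$. These two yields have the same type in the $k,l$ typing. So the typed grammar has thickness at most $k+l+2n^2(k+l+2)$, and Theorem 1 applies. □

## 8 Examples

Both examples use the trivial typing. They are variants of the example with which Clark (2013) illustrates an infinite set of primes.

### 8.1 Infinitely many primes

Let
$$L=\{a^icb^ic'\mid i\ge0\}\cup\{a^ieb^ie'\mid i\ge0\}.$$
This language is substitutable, as we see by considering three kinds of context.

- A context containing $c$ or $e$ admits at most one string.
- A context containing $c'$ but not $c$ admits only strings $a^icb^j$ with a fixed value of $i-j$, and these are congruent. The case of $e'$ is the same.
- Any other context that admits a string is $(a^k,\lambda)$. It admits the set
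$$X_k=\{a^icb^{i+k}c',\ a^ieb^{i+k}e'\mid i\ge0\},$$
whose members have no other context.

Each $X_k$ is prime. If $X_k=PR$, then $R$ contains a nonempty proper suffix of $cb^kc'$. Such a suffix is alone in its class, so every member of $X_k$ would end in $c'$, which is false.

There is thus no finite grammar with a nonterminal for each prime. Theorem 1 applies to $L$, and one closed set is
$$\{L,[a],[b],[c],[ac],[c'],[e],[ae],[e']\}.$$

### 8.2 Exponentially many primes

The theorem also improves the data bound on languages that Clark's learner already covers.

**Proposition 3.** *There are finite substitutable languages $L_k$ that have grammars of size and thickness $O(k)$, and at least $2^k$ primes. Any polynomial time learner that outputs one nonterminal per prime of $L_k$ needs a sample of size $2^{\Omega(k)}$. In contrast, $\|\chi_*(L_k)\|$ is polynomial in $k$.*

*Proof.* Use letters $a_{i,j},b_{i,j}$ for $1\le i\le k$ and $j\in\{0,1\}$, together with $c,c',e,e'$. For $x\in\{0,1\}^k$ put $\alpha_x=a_{k,x_k}\cdots a_{1,x_1}$ and $\beta_x=b_{1,x_1}\cdots b_{k,x_k}$. Let $L_k$ consist of all the strings $\alpha_xc\beta_xc'$ and $\alpha_xe\beta_xe'$.

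The productions $C_0\to c$, $C_i\to a_{i,j}C_{i-1}b_{i,j}$ and $S\to C_kc'$, with their counterparts for $e$, give a grammar of the stated size and thickness.

All sentences have the same length, and each letter can occur at only one position. A sentence records $k+1$ independent bits, each at two positions. The distribution of a substring is determined by its interval of positions and by the bits recorded exactly once in that interval. Any one of its contexts determines this information. Hence $L_k$ is substitutable.

For each $x$, the set $\{c\beta_xc',e\beta_xe'\}$ is a class. All strings in any class have equal length. So if this class were a product of two classes, it would also contain $c\beta_xe'$. It is therefore prime.

The output of a polynomial time learner has size polynomial in its input, which gives the lower bound. The upper bound is Theorem 1(3). □

## 9 Discussion

For substitutable context-free languages, strong learning is possible wherever weak learning is. It needs data polynomial in the same parameters, the size and thickness of an arbitrary grammar. The theorem also combines two guarantees that are usually proved separately. Kuriyama (2014), for instance, proves polynomial data bounds for a reconstruction whose output may keep changing, and convergence for a different, conservative learner. Here one learner is correct and stable as soon as the characteristic set has appeared.

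Two features of the statement cannot be avoided. First, our canonical grammars differ in general from those of Clark (2013) when both are defined. Proposition 3 shows that any learner with our bounds must depart from his grammars. Second, for a general typing the data cannot be bounded in terms of untyped grammars. Kuriyama (2014, Proposition 6.4) gives a fixed typing for which set-driven weak learning already needs data exponential in their size and thickness.

Other features may be open to improvement. The polynomials have high degree, and we make no claim that the algorithm is practical. Our bound on the number of characteristic sentences involves thickness, whereas Clark bounds that number by the size of his canonical grammar alone. Our trees are binary and depend on the order of the alphabet, so they need not be the ones a linguist would choose. Finally, the learner relies on the sample to make the relevant cuts and obstructions visible. We do not know whether a canonical grammar can be computed from an arbitrary grammar for the language in time polynomial in its size and thickness.

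## Appendix

*Proof of Lemma 3.* Let $z$ be a shortest string of the given type such that the nonterminal yields $lzr$, and fix a parse tree. We may assume $|z|\ge2$. Any subtree lying within $z$ has a yield of length at most $n$. Otherwise we could replace it by a shortest yield of its label, which has the same type.

The lowest node whose span includes $z$ divides it as $z_1z_2$ between its two children, with both parts nonempty. Follow the path from the left child down to the first letter of $z$. Each nonterminal node on this path yields $l'v$, where $l'$ is a suffix of $l$ and $v$ is a nonempty prefix of $z_1$.

Suppose two of these nodes agree in their label, in $l'$ and in $h(v)$, but differ in $v$. Replacing the upper subtree by the lower would shorten $z$, while preserving $l$, $r$ and the type of $z$. Hence at most $n(|l|+1)d$ different strings $v$ occur.

The shortest of them has length 1. Successive ones differ by the yield of a subtree within $z$, and so by at most $n$ letters. Thus $|z_1|\le dn^2(|l|+1)$. Symmetrically $|z_2|\le dn^2(|r|+1)$, which proves the first claim.

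For the second claim, apply the first to a start symbol, a string $z\in X$ and the given context of $X$. The resulting $z'$ shares that context and its type with $z$, so $z'\in X$. □

*Proof of Lemma 10.*

(1) Suppose the class is represented by $u$ and $(l,r)$. A string $v$ belongs to it exactly when $h(v)=h(u)$ and $lvr\in L$. This is decided by parsing.

(2) Given $(l,r)$ and a type $\theta$ other than the identity, we construct a grammar for
$$Z=\{z\mid h(z)=\theta,\ lzr\in L\},$$
which is either empty or a class. Its nonterminals are tuples $\langle l',A,r',\eta\rangle$, where $l'$ is a suffix of $l$, $r'$ is a prefix of $r$, $A$ is a nonterminal of the given grammar, and $\eta$ is a type. A production $A\to a$ gives $\langle\lambda,A,\lambda,h(a)\rangle\to a$. A production $A\to BC$ gives

- $\langle l',A,r',\eta_1\eta_2\rangle\to\langle l',B,\lambda,\eta_1\rangle\langle\lambda,C,r',\eta_2\rangle$;
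- $\langle l_1l_2,A,r',\eta\rangle\to\langle l_2,C,r',\eta\rangle$, if $B$ yields $l_1$;
- $\langle l',A,r_1r_2,\eta\rangle\to\langle l',B,r_1,\eta\rangle$, if $C$ yields $r_2$.

By induction on derivations, $\langle l',A,r',\eta\rangle$ generates exactly the nonempty $z$ of type $\eta$ such that $A$ yields $l'zr'$. The three cases say that the boundary between $B$ and $C$ falls inside $z$, before it, or after it. The start symbols are the tuples $\langle l,S,r,\theta\rangle$ with $S$ a start symbol.

Remove unary productions and trim, and call the result $G_Z$. By Lemma 3, each of its nonterminals $B$ has a least yield $w_B$ of polynomial length. These yields are found by dynamic programming on length, and they give $\omega(Z)$. Since $G_Z$ is trim and typed, the yields of each of its nonterminals share a type and a context in $L$. They therefore lie in one class.

Now let $(l_0,r_0)$ be a context of $Y$. The classes $Z$ with $xZy\subseteq Y$ are the nonempty sets obtained from $(l_0x,yr_0)$ and those types $\theta$ for which $h(x)\theta h(y)$ is the type of $Y$. For the classes included in $L$, use $(\lambda,\lambda)$ and every $\theta$.

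(3) Compute $\omega(X)$ by (2), and find a shortest string in $L\cap\Sigma^*\omega(X)\Sigma^*$ using the usual product of a grammar with an automaton. The given representation of $X$ bounds the length of this string.

(4) The nonempty strings $z$ with $azb\in X$ form fewer than $d$ classes, which we find by (2). We treat each such class $Z$ separately, using $G_Z$.

An *item* is a pair $(x,B)$, where $B$ is a nonterminal of $G_Z$ and $xw_B\in\mathrm{Sub}(L)$. We identify items that have the same nonterminal and congruent strings. An item is *free* if $B$ has a yield $v$ such that $[xv_1]\notin U$ for every nonempty proper prefix $v_1$ of $v$. It is *easy* if $v=w_B$ has this property, which can be checked by (1).

If $(x,B)$ is not easy, then $xv_1\in M$ for some $M\in U$ and some nonempty proper prefix $v_1$ of $w_B$. For fixed $M$ and $v_1$, Lemma 1 shows that $x$ is $\lambda$ or lies in one of fewer than $d$ classes. So at most $d|U|\sum_B|w_B|$ items are not easy.

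All the yields of a nonterminal are congruent, and an item whose nonterminal yields a letter is easy. By induction on derivations, the free items therefore form the least set that contains the easy items and obeys the following rule:

> If $B\to B_1B_2$ is a production, $[xw_{B_1}]\notin U$, and both $(x,B_1)$ and $(xw_{B_1},B_2)$ are in the set, then so is $(x,B)$.

Begin with the items $(a,S)$, for start symbols $S$ of $G_Z$. To expand an item, generate the two items on the right of this rule for each of its productions. Expand the initial items, and then each generated item that is not easy, once each. This takes polynomially many expansions.

Let $(l_0,r_0)$ be the given context of $X$. With each item $(x,B)$ we keep a string $y$ such that $l_0xw_By\in L$. Initially $y=br_0$. In an expansion, the first new item receives $w_{B_2}y$ and the second receives $y$. This supplies a context for $x$, so items can be compared by (1). Each expansion lengthens $x$ or $y$ by at most one least yield, so all strings have polynomial length.

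The least fixed point on the generated items now determines which of them are free. For $i=1$, the required $z$ exists in $Z$ exactly when some initial item is free. For $i=2$, it exists exactly when the displayed rule applies to some initial item with both of its premises free. □
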